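# ON THE EXISTENCE OF EXACT DUAL PROBLEMS IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

The usual strong duality theorems of convex multiobjective optimization require proper efficiency and a constraint qualification. We determine when these hypotheses can be removed. We admit every dual which satisfies weak duality, has a σ-compact space of variables, and has $F_\sigma$ constraints and an upper semicontinuous objective, jointly in the data and the variables. For data in a Denjoy–Carleman class and a fixed constraint cone, such duals reaching all Pareto-efficient solutions exist in all dimensions if and only if the class is quasianalytic and the facial reduction cones of the constraint cone are σ-compact. In this case, which includes real-analytic data with semialgebraic cones, we construct one explicitly.

We also give a single $C^\infty$ convex problem, with three objectives, two variables and a Slater point, which has no such dual. Finally, for the minimization of coordinate functions over convex bodies, the image set of any admitted dual is generically contained in that of the Fenchel–Lagrange dual of Boţ and Wanka.

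*Keywords:* Multiobjective convex optimization; Pareto-efficiency; Exact duality; Facial reduction; Quasianalytic classes

*Mathematics Subject Classification 2020:* 49N15, 90C25, 90C29, 90C46, 26E10

## 1 Introduction

In [1] Boţ and Wanka attached to a multiobjective problem the six duals $(D_1)$, $(D_\alpha)$, $(D_{FL})$, $(D_F)$, $(D_L)$ and $(D_P)$. They proved that the first three have the same maximal elements, although their image sets can differ, and they continued the comparison in [2]. All their strong duality theorems assume that the primal solution is properly efficient, and all but one assume a Slater condition. A comparison of particular duals cannot tell whether these hypotheses belong to the constructions or are needed by every dual.

Here we answer this question for a wide notion of dual problem, introduced in section 2. A dual is called exact if strong duality holds at every efficient solution. In section 3 we construct an exact dual for data with a unique continuation property, without any constraint qualification. Section 4 contains smooth problems which have no exact dual. The main result, Theorem 5.2, characterizes the Denjoy–Carleman classes and the constraint cones for which exact duals exist in all dimensions. It shows in particular that proper efficiency can be dropped precisely when the Slater condition can be dropped in the scalar case. In section 6 we compare arbitrary duals with those of [1].

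The closest earlier results are positive ones. Ben-Israel, Ben-Tal and Charnes [3] characterized efficiency by cones of directions of constancy, and Weir and Mond [4] gave duals without a constraint qualification. Borwein and Wolkowicz [5] regularized convex cone programs by facial reduction. These approaches use cones or faces which must first be determined from the given problem. Ramana [6] avoided this step for linear semidefinite programs (for second-order cones, see Hu [7]). Liu and Pataki [8] obtained exact duals for all conic linear programs by means of their facial reduction cones.

Our construction uses facial reduction, the cones of [8] and a version of Rockafellar's faithful convexity [9]. What it adds is a finite system of first-order conditions for nonlinear data on an arbitrary open convex domain. We know of no earlier necessary and sufficient condition for the existence of an exact dual.

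Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and convex. Let $K\ne\mathbb R^k$ be a closed convex cone in $\mathbb R^k$ with nonempty interior, and let $K^*$ be its dual cone. The primal problem is

$$(P)\qquad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in\Omega: g(x)\in-K\},$$

where $f:\Omega\to\mathbb R^m$ and $g:\Omega\to\mathbb R^k$ are continuous. All problems in this paper are *convex*: the functions $f_i$ are convex and $g$ is convex relative to $K$. We write $\leqq$ for the componentwise order and $e_i$ for the unit vectors.

**DEFINITION 1.1** A vector $y\in\mathbb R^m$ is *undominated* if $x\in\mathcal A$ and $f(x)\leqq y$ imply $f(x)=y$. A point $\bar x\in\mathcal A$ is *efficient* if $f(\bar x)$ is undominated.

By Geoffrion's theorem [10], the *properly efficient* solutions are the minimizers over $\mathcal A$ of the functions $\lambda^Tf$ with $\lambda\in\operatorname{int}\mathbb R^m_+$.

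The following assumptions are used only where they are named.

$(A_{CQ})$ There exists $x'\in\Omega$ with $g(x')\in-\operatorname{int}K$.

$(A_U)$ The map $\varphi=(f,g)$ is continuously differentiable. If $\mu\in\mathbb R^{m+k}$ and $\mu^T\varphi$ is affine on a nondegenerate segment in $\Omega$, then it is affine on the intersection of $\Omega$ with the line through this segment.

Real-analytic data satisfy $(A_U)$.

## 2 Dual schemes

A *class* is a metric space $\Pi$ whose points are problems with the same $\Omega$, $m$ and $K$, such that $(\pi,x)\mapsto(f_\pi(x),g_\pi(x))$ is continuous. A class may consist of one problem. Recall that an $F_\sigma$ set is a countable union of closed sets, and a σ-compact set is a countable union of compact sets.

**DEFINITION 2.1** A *dual scheme* on $\Pi$ consists of a σ-compact metrizable space $Z$, a set $\mathcal B\subseteq\Pi\times Z$ and a map $h:\mathcal B\to(\mathbb R\cup\{-\infty\})^m$ with two properties.

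(S1) $\mathcal B$ is a countable union of closed sets, on each of which $h_1,\dots,h_m$ are upper semicontinuous.

(S2) Weak duality holds: if $(\pi,z)\in\mathcal B$, $x\in\mathcal A_\pi$ and $f_\pi(x)\leqq h(\pi,z)$, then $f_\pi(x)=h(\pi,z)$.

The dual of $\pi$ is the problem of maximizing $h(\pi,z)$ subject to $(\pi,z)\in\mathcal B$. Its *image set* $D(\pi)$ consists of its objective values in $\mathbb R^m$. The scheme *reaches* $x\in\mathcal A_\pi$ if $f_\pi(x)\in D(\pi)$. It is *exact* if it reaches every efficient solution of every problem in $\Pi$.

If $x$ is reached, then by (S2) $x$ is efficient and $f_\pi(x)$ belongs to the set $\operatorname{vmax}D(\pi)$ of maximal elements. This is strong duality in the sense of [1].

*Remark 2.1*

(a) A conjugate function, formed over $\Omega$, is a supremum of functions continuous in the data and in the argument. Hence $(D_1)$, $(D_{FL})$, $(D_L)$ and, for continuous $\alpha$, $(D_\alpha)$ are dual schemes on every class. So are $(D_F)$ and $(D_P)$ on classes satisfying $(A_{CQ})$, because suprema over $\mathcal A$ can then be taken over the strictly feasible points.

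(b) Condition (S1) holds for every dual with finitely many real variables whose objective is continuous and whose constraints are finitely many equations and strict or non-strict inequalities between continuous functions of the data and the variables. Closed conic constraints may be added. This covers Ramana's dual and, on classes where the derivatives vary continuously, the duals of Wolfe and Mond–Weir type.

(c) A dual whose constraints themselves demand non-domination or lexicographic minimality over all $x$ need not satisfy (S1). Our impossibility results do not concern such duals.

**LEMMA 2.1** *For every dual scheme, the sets*

$$\mathcal G=\{(\pi,y)\in\Pi\times\mathbb R^m:\ y\leqq h(\pi,z)\text{ for some }z\text{ with }(\pi,z)\in\mathcal B\}$$

*and $\mathcal R=\{(\pi,x)\in\Pi\times\Omega: x\text{ is reached}\}$ are $F_\sigma$ sets. If $(\pi,y)\in\mathcal G$, then $y$ is undominated for $\pi$.*

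*Proof* Write $\mathcal B=\bigcup_i\mathcal B_i$ as in (S1), and $Z=\bigcup_jZ_j$ with $Z_j$ compact. The triples $(\pi,y,z)$ with $z\in Z_j$, $(\pi,z)\in\mathcal B_i$ and $y\leqq h(\pi,z)$ form a closed set. Its projection along the compact factor $Z_j$ is closed, and $\mathcal G$ is the union of these projections.

By (S2), $(\pi,x)\in\mathcal R$ if and only if $g_\pi(x)\in-K$ and $(\pi,f_\pi(x))\in\mathcal G$. So $\mathcal R$ is an $F_\sigma$ set. The last assertion also follows from (S2). $\square$

## 3 The multiobjective dual $(D_E)$

Let $\mathcal L_r(K)$ be the set of all $(q^1,\dots,q^r)\in(\mathbb R^k)^r$ such that, for each $w\in K$, the first nonzero number among $(q^1)^Tw,\dots,(q^r)^Tw$, if there is one, is positive. These sets are the facial reduction cones of [8]. In particular $\mathcal L_1(K)=K^*$.

The variables of the new dual are:

- a vector $y\in\mathbb R^m$, an integer $r\in\{1,\dots,m+k\}$ and multipliers $\mu^s=(\lambda^s,q^s)\in\mathbb R^m\times\mathbb R^k$, $s=1,\dots,r$;
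- a point $u$ and an invertible $n\times n$ matrix $T$ with $u+T[-1,1]^n\subseteq\Omega$;
- a partition of $\{1,\dots,n\}$ into possibly empty sets $I_1,\dots,I_r$, and points $\xi^1,\dots,\xi^n\in(-1,1)^n$.

Put $J_s=I_s\cup\dots\cup I_r$, let $\mathbb R^I$ denote the span of the $e_l$ with $l\in I$, and let

$$\ell_s(\xi)=(\lambda^s)^Tf(u+T\xi)+(q^s)^Tg(u+T\xi).$$

The dual problem is

$$(D_E)\qquad \text{v-max}\ y$$

subject to the following constraints.

(E1) $\lambda^1,\dots,\lambda^{r-1}\in\mathbb R^m_+$, $\lambda^r\in\operatorname{int}\mathbb R^m_+$ and $(q^1,\dots,q^r)\in\mathcal L_r(K)$.

(E2) For $s\le r$: $(\lambda^s)^Ty\le\ell_s(0)$, and $\partial_l\ell_s(0)=0$ for all $l\in J_s$.

(E3) For $s<r$ and $l\in J_{s+1}$: $\ell_s(e_l)=\ell_s(0)$.

(E4) For $s<r$ and $l\in I_s$: $\xi^l\in\mathbb R^{I_s}$, $\partial_l\ell_s(\xi^l)>0$, and $\partial_j\ell_s(\xi^l)=0$ for all $j\in I_s\setminus\{l\}$.

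We denote its image set by $D_E$. The point $u$ need not be feasible for $(P)$. For $r=1$ we recover $(D_L)$, with the requirement that the Lagrangian attains its infimum at $u$.

Let $Q=\mathbb R^m_+\times K$, so that $\varphi$ is convex relative to $Q$. A *face* of $Q$ is a convex subcone $F\ni0$ such that $z,z'\in Q$ and $z+z'\in F$ imply $z,z'\in F$. Every face satisfies $Q\cap\operatorname{span}F=F$. For fixed $u\in\Omega$ put $U=\Omega-u$ and

$$\rho(d)=\varphi(u+d)-\varphi(u)-\nabla\varphi(u)d,\qquad d\in U.$$

Convexity and the closedness of $Q$ give $\rho(d)\in Q$.

**LEMMA 3.1** *Let $(A_U)$ hold. For each face $F$ of $Q$ there is a linear subspace $S(F)$ with*

$$\{d\in U:\rho(d)\in F\}=S(F)\cap U,$$

*and $d\mapsto\varphi(u+d)$ is convex relative to $F$ on this set.*

*Proof* Denote the set on the left by $V$. It contains $0$. For $d,d'\in V$ and $t\in[0,1]$, put $d''=td+(1-t)d'$ and

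$$z=t\rho(d)+(1-t)\rho(d')-\rho(d'').$$

Then $z\in Q$ and $z+\rho(d'')\in F$, so $z$ and $\rho(d'')$ belong to $F$. Thus $V$ is convex and $\varphi(u+\cdot)$ is convex relative to $F$ on $V$.

Let $d\neq d'$ be in $V$. For each $\mu\in F^\perp$ the function $\mu^T\rho$ vanishes on $[d,d']$. By $(A_U)$ it vanishes on the intersection of $U$ with the line through $d$ and $d'$. On this intersection $\rho$ therefore takes values in $Q\cap\operatorname{span}F=F$, so the intersection lies in $V$. Applying this to the lines in $\operatorname{span}V$ through a relative interior point of $V$, we get $V=U\cap\operatorname{span}V$. $\square$

Given $\mu^1,\mu^2,\dots$, put $Q_0=Q$ and $Q_s=\{z\in Q_{s-1}:(\mu^s)^Tz=0\}$. As long as

$$(\mu^s)^Tz\ge0\quad\text{for all }z\in Q_{s-1},\tag{3.1}$$

the sets $Q_s$ are faces of $Q$, and $S_s=S(Q_s)$ is a decreasing sequence of subspaces with $S_0=\mathbb R^n$. Suppose that, in addition,

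$$(\mu^s)^T\nabla\varphi(u)d=0\quad\text{for all }d\in S_{s-1}.\tag{3.2}$$

Then $(\mu^s)^T\varphi(u+\cdot)$ is convex on $S_{s-1}\cap U$, and for $d$ in this set

$$(\mu^s)^T\big(\varphi(u+d)-\varphi(u)\big)=(\mu^s)^T\rho(d)\ge0,\quad\text{with equality if and only if }d\in S_s.\tag{3.3}$$

**THEOREM 3.2** (weak duality for $(D_E)$) *If $(A_U)$ holds, then every $y\in D_E$ is undominated.*

*Proof* Take a feasible solution with value $y$. After an affine change of variables we may assume that $u=0$ and that $T$ is the identity.

An induction using (E1) shows that $Q_s$ consists of the pairs $(a,w)\in Q$ with $(\lambda^j)^Ta=(q^j)^Tw=0$ for all $j\le s$, and that (3.1) holds for all $s\le r$.

We claim that $S_{s-1}=\mathbb R^{J_s}$ for $s=1,\dots,r$. This is clear for $s=1$. Assume it for some $s<r$. Then (E2) gives (3.2), and (3.3) together with (E3) gives $\mathbb R^{J_{s+1}}\subseteq S_s$. If this inclusion were strict, $S_s$ would contain a nonzero $d\in\mathbb R^{I_s}$. Scale it so that $d_l=\|d\|_\infty=1$ for some $l\in I_s$. Then $d\in\Omega$, and convexity, (E4) and (3.3) yield

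$$\ell_s(d)\ge\ell_s(\xi^l)+\partial_l\ell_s(\xi^l)\,(1-\xi^l_l)>\ell_s(\xi^l)\ge\ell_s(0).$$

By (3.3) this contradicts $d\in S_s$. The claim follows, and with it (3.2) and (3.3) for all $s\le r$.

Now let $x\in\mathcal A$ satisfy $f(x)\leqq y$, and put $z=(y,0)-\varphi(x)$. Then $z\in Q_0$ and $x\in S_0$. If $z\in Q_{s-1}$ and $x\in S_{s-1}$, then (3.3) and (E2) give

$$(\mu^s)^Tz+(\mu^s)^T\rho(x)=(\lambda^s)^Ty-\ell_s(0)\le0.$$

Both terms on the left are nonnegative, so both vanish. Hence $z\in Q_s$ and $x\in S_s$. By induction $z\in Q_r$, so $(\lambda^r)^T(y-f(x))=0$. Since $\lambda^r\in\operatorname{int}\mathbb R^m_+$, we obtain $f(x)=y$. $\square$

**THEOREM 3.3** (strong duality for $(D_E)$) *If $(A_U)$ holds and $\bar x$ is efficient, then $f(\bar x)\in\operatorname{vmax}D_E$.*

*Proof* Put $u=\bar x$, $y=f(\bar x)$ and $c=(y,0)-\varphi(u)\in Q$. Starting with $\mu^0=0$, we construct multipliers $\mu^s=(\lambda^s,q^s)$, $s\geq1$, which satisfy (3.1), (3.2) and the conditions

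(i) $c\in Q_s$ and $\dim Q_s<\dim Q_{s-1}$;

(ii) $\lambda^s\in\mathbb R^m_+$, and $\lambda^s_i=0$ implies $(e_i,0)\in Q_s$.

Condition (ii) also holds for $s=0$. We stop as soon as $\lambda^s\in\operatorname{int}\mathbb R^m_+$.

Suppose that $\mu^{s-1}$ has been found and that $\lambda^{s-1}_i=0$ for some $i$. Then $z^0=(e_i,0)\in Q_{s-1}$. By Lemma 3.1 the set

$$\Gamma=\{\varphi(u+d)-(y,0)+z:\ d\in S_{s-1}\cap U,\ z\in Q_{s-1}\}$$

is convex. It contains $0$ and $z^0$. It does not contain $-\varepsilon z^0$ for any $\varepsilon>0$, since $(y,0)-\varphi(u+d)=z+\varepsilon z^0$ would contradict the efficiency of $\bar x$. Hence $0\notin\operatorname{ri}\Gamma$. So there is a vector $\mu$ which, as a linear functional, is nonnegative and not identically zero on $\Gamma$.

The elements of $\Gamma$ have the form $\nabla\varphi(u)d+\rho(d)-c+z$. Taking $d=0$, we see that $\mu$ satisfies (3.1) and $\mu^Tc=0$. Taking $z=c$, we see that $d=0$ minimizes $\mu^T\varphi(u+d)$ on $S_{s-1}\cap U$, which gives (3.2). If $\mu$ vanished on $Q_{s-1}$, it would now vanish on $\Gamma$. So $\mu$ satisfies (i).

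Put $\mu^s=\mu+t\mu^{s-1}$. The added term vanishes on $Q_{s-1}$ and on $\nabla\varphi(u)S_{s-1}$, so (3.1), (3.2) and (i) persist. For large $t$ we have $\lambda^s_j>0$ whenever $\lambda^{s-1}_j>0$. For every other $j$ we have $(e_j,0)\in Q_{s-1}$, so $\lambda^s_j\ge0$, with equality only if $(e_j,0)\in Q_s$. This proves (ii). By (i), the construction stops after $r\le m+k$ steps.

Choose a basis adapted to $S_0\supseteq\dots\supseteq S_{r-1}$, with sufficiently short vectors, as the columns of $T$. We obtain $u+T[-1,1]^n\subseteq\Omega$ and a partition with $T\mathbb R^{J_s}=S_{s-1}$ for $s\le r$.

Now (E1) follows from (ii), the stopping rule and (3.1) applied to vectors $(0,w)$. Condition (E2) follows from $(\mu^s)^Tc=0$ and (3.2), and (E3) follows from (3.3).

For $s<r$, (3.3) also shows that $0$ is the only minimizer of $\ell_s$ on $[-1,1]^n\cap\mathbb R^{I_s}$. Therefore, for $l\in I_s$ and small $\tau>0$, the function $\ell_s(\xi)-\tau\xi_l$ attains its minimum over this cube at a relative interior point $\xi^l$. This point satisfies (E4). For $l\in I_r$ take $\xi^l=0$.

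Thus $y\in D_E$, and it is maximal by Theorem 3.2. $\square$

**THEOREM 3.4** (converse duality for $(D_E)$) *Let $(A_U)$ hold and let $\mathcal A$ be nonempty and compact. Then $D_E$ is the set of all undominated vectors, and*

$$\operatorname{vmax}D_E=\{f(\bar x):\bar x\text{ is efficient}\}.$$

*Proof* The set $\mathcal P=f(\mathcal A)+\mathbb R^m_+$ is closed and convex. The undominated vectors are the efficient values and the points outside $\mathcal P$. The latter form an open set, so none of them is maximal among the undominated vectors. By Theorems 3.2 and 3.3 it remains to show that every $y\notin\mathcal P$ belongs to $D_E$.

Strict separation gives $\lambda\in\mathbb R^m_+$ with

$$\lambda^Ty<\min_{x\in\mathcal A}\lambda^Tf(x).\tag{3.4}$$

Since $f(\mathcal A)$ is compact, we may perturb $\lambda$ into $\operatorname{int}\mathbb R^m_+$.

Let $X\subseteq\Omega$ be a compact neighbourhood of $\mathcal A$, and let $u_t$ minimize $\lambda^Tf+\frac t2\operatorname{dist}(g,-K)^2$ over $X$. As $t\to\infty$, all cluster points of $u_t$ lie in $\mathcal A$. So for large $t$ the point $u=u_t$ is interior to $X$ and satisfies $\lambda^Tf(u)>\lambda^Ty$. Let $q$ be $t$ times the projection of $g(u)$ onto $K^*$. Then $q^Tg(u)\ge0$ and $\nabla(\lambda^Tf+q^Tg)(u)=0$. This gives a feasible solution with $r=1$ and value $y$. $\square$

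*Example 3.1* Let $\Omega=\mathcal A=\{x\in\mathbb R^2:x_2>0\}$, with $g$ constant, and let $f(x)=(x_1^2/x_2,\ x_1)^T$. The only efficient value is $0$. Every positive weighted sum is unbounded below, so none of the six duals of [1] takes a value in $\mathbb R^2$. In $(D_E)$ the value $0$ is attained with $r=2$, $\lambda^1=(1,0)^T$, $\lambda^2=(1,1)^T$, $q^1=q^2=0$, $u=(0,1)^T$, $T=\operatorname{diag}(\frac12,\frac12)$, $I_1=\{1\}$, $I_2=\{2\}$, $\xi^1=\frac12e_1$ and $\xi^2=0$.

*Remark 3.1* Like the Wolfe dual, $(D_E)$ is in general not a convex problem. We make no assertion about the cost of solving it.

## 4 Convex problems without an exact dual

Let $M=(M_j)_{j\ge0}$ be a nondecreasing, logarithmically convex sequence with $M_0=1$. The Denjoy–Carleman class $\mathcal C^M(\Omega)$ consists of the $C^\infty$ functions $\psi$ such that on each compact subset of $\Omega$

$$|\partial^\beta\psi|\le AB^{|\beta|}\,|\beta|!\,M_{|\beta|}\quad\text{for all multi-indices }\beta,$$

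with constants $A,B$ depending on $\psi$ and on the subset. The class is *quasianalytic* if

$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty.$$

The choice $M_j=1$ gives the real-analytic functions. The choice $M_j=(j!)^a$ with $a>0$ gives a Gevrey class, which is not quasianalytic.

We use the following classical facts (cf. [11]). The class $\mathcal C^M$ is an algebra, contains the real-analytic functions and is stable under composition. In the quasianalytic case, a function of this class on an interval which vanishes on a subinterval vanishes identically. Otherwise $\mathcal C^M(\mathbb R)$ contains a nonzero function with compact support.

Let $\theta:[0,1]\to[0,1]$ be Thomae's function, equal to $1/j$ at a reduced fraction $i/j$ and to $0$ at irrational points. It is upper semicontinuous. The next lemma is a smooth counterpart of the folklore construction of a convex body, with short segments at a countable dense set of points of a circle, whose extreme points do not form an $F_\sigma$ set.

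**LEMMA 4.1** *If $\mathcal C^M$ is not quasianalytic, there is a convex function $\Phi\in\mathcal C^M(\mathbb R^2)$ such that $\Phi(x)\ge x_1^2$ everywhere and, for $x_1\in[0,1]$,*

$$\Phi(x)=x_1^2\iff x_2\le\theta(x_1).$$

*Proof* By squaring, translating and scaling, we find a nonnegative $\beta\in\mathcal C^M(\mathbb R)$ with compact support, $\int\beta=1$ and $\min\operatorname{supp}\beta=0$. Put

$$b(t)=\int_{-\infty}^t(t-\tau)\beta(\tau)\,d\tau.$$

Then $b\in\mathcal C^M(\mathbb R)$, $0\le b'\le1$ and $b''\ge0$. Moreover, $b(t)=0$ for $t\le0$ and $b(t)>0$ for $t>0$.

Let $H=\{x:x_1\in[0,1],\ x_2\le\theta(x_1)\}$. For $a\in[0,1]$ and $c\in(\theta(a),2]$, choose $\eta\in(0,1]$ such that $\theta(x_1)<c$ whenever $x_1\in[0,1]$ and $(x_1-a)^2<\eta$. Put

$$p(x)=\eta(x_2-c)-(x_1-a)^2.$$

Then $p\le0$ on $H$. Indeed, $x\in H$ and $p(x)>0$ would give $0<x_2-c<1$, hence $(x_1-a)^2<\eta$ and $\theta(x_1)<c<x_2$, a contradiction.

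Since $p(a,x_2)>0$ for $x_2>c$, the open sets $\{p>0\}$ cover $([0,1]\times\mathbb R)\setminus H$. Select a countable subcover, given by polynomials $p_1,p_2,\dots$, and define

$$\Phi(x)=\sum_{j\ge1}2^{-j}\big(x_1^2+b(p_j(x))\big).$$

The Hessian of the $j$-th bracket is

$$2\big(1-b'(p_j)\big)e_1e_1^T+b''(p_j)\nabla p_j\nabla p_j^T,$$

which is positive semidefinite. The function $b(p(x))$ is of class $\mathcal C^M$ jointly in $(x,a,c,\eta)$, and the parameters stay in a compact set. Hence the brackets satisfy the estimates defining $\mathcal C^M$ with constants independent of $j$. So $\Phi$ is convex and belongs to $\mathcal C^M(\mathbb R^2)$. Finally, $\Phi(x)\geq x_1^2$, with equality exactly when $p_j(x)\le0$ for all $j$. $\square$

**THEOREM 4.2** *Let $\mathcal C^M$ be non-quasianalytic and $\Omega=\mathbb R^2$. For every $K$, each of the following exists, has data in $\mathcal C^M$ and admits no exact dual scheme:*

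*(a) a single problem with $m=3$ which satisfies $(A_{CQ})$ and has a compact feasible set;*

*(b) a family of problems with $m=2$ which satisfy $(A_{CQ})$ and have a compact feasible set;*

*(c) a family of problems with $m=1$.*

*In (b) and (c) the data depend polynomially on a parameter $\sigma\in[0,1]$.*

*Proof* Fix $w^0\in\operatorname{int}K$. Since $K\ne\mathbb R^k$, we have $tw^0\in-K$ if and only if $t\le0$.

For (a), take

$$f(x)=(\Phi(x),-x_1,-x_2)^T,\qquad g(x)=(\|x\|^2-4)w^0.$$

Let $\sigma\in[0,1]$. The inequality $f(x)\leqq f(\sigma,0)$ says that $x_1\ge\sigma$, $x_2\ge0$ and $\Phi(x)\le\sigma^2$. By Lemma 4.1 this is equivalent to $x_1=\sigma$ and $0\le x_2\le\theta(\sigma)$. All these points are feasible. Therefore

$$(\sigma,0)\text{ is efficient}\iff\sigma\text{ is irrational}.\tag{4.1}$$

Next put $\Phi_\sigma(x)=\Phi(x)-2\sigma x_1+\sigma^2$. This function is convex and nonnegative, and it vanishes exactly on $\{\sigma\}\times(-\infty,\theta(\sigma)]$. For (b), take $f=(\Phi_\sigma,-x_2)^T$ and the same $g$ as before. For (c), take $f=-x_2$ and $g=\Phi_\sigma w^0$. In both cases (4.1) holds for the problem with parameter $\sigma$.

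If an exact scheme existed in one of the three cases, Lemma 2.1 would show that the irrational numbers in $[0,1]$ form an $F_\sigma$ set. This contradicts Baire's theorem. $\square$

*Remark 4.1* Part (a) excludes even a dual designed for this one problem. Such a statement needs three objectives. For $m=2$, an efficient solution which is not properly efficient minimizes $f_1$ or $f_2$. So at most two efficient values are missing from $(D_P)$, and they can be added to it.

## 5 The classes which admit an exact dual

A second obstruction can come from the cone.

**DEFINITION 5.1** The cone $K$ is *tame* if $\mathcal L_r(K)$ is σ-compact for every $r$.

If $K$ is definable in an o-minimal expansion of the real field, so is $\mathcal L_r(K)$. Definable sets are finite unions of locally closed cells [12], so $K$ is tame. This applies to all semialgebraic cones, in particular to the polyhedral, second-order and semidefinite ones. By Wilkie's theorem that the real exponential field is o-minimal [13], it also applies to the exponential cone. In dimension three, tameness has a direct geometric description.

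**PROPOSITION 5.1** *Let $K\subseteq\mathbb R^3$ be pointed, and let $N$ be the set of unit vectors $q\in K^*$ with $\dim(K\cap q^\perp)=2$. Then $K$ is tame if and only if every nonempty subset of $N$ has an isolated point.*

*Proof* The set $N$ is countable, because the relative interiors of the two-dimensional faces are disjoint open subsets of the boundary of $K$. A countable subset of a Euclidean space is a $G_\delta$ set if and only if each of its nonempty subsets has an isolated point [14]. So the stated condition means that the set $N'$ of the remaining unit vectors of $K^*$ is σ-compact.

A unit vector $q$ belongs to $N'$ if and only if there is a unit vector $q'\perp q$ with $(q,q'),(q,-q')\in\mathcal L_2(K)$. Hence $N'$ is σ-compact if $K$ is tame.

Conversely, let $N'$ be σ-compact. We use induction on $r$ and split $\mathcal L_r(K)$ according to $q^1$.

- The part with $q^1=0$ is σ-compact by induction.
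- For $q^1\in\operatorname{int}K^*$ the other vectors are unrestricted.
- If $q^1$ is a positive multiple of a fixed element of $N$, the face $K\cap(q^1)^\perp$ is polyhedral. We get countably many semialgebraic parts.
- In the remaining case, $q^1/\|q^1\|\in N'$ and the face is a ray. Membership then means that some unit vector $w\in K\cap(q^1)^\perp$ makes the sequence $((q^s)^Tw)_s$ lexicographically nonnegative. This part is a projection of a σ-compact set.

So $\mathcal L_r(K)$ is σ-compact. $\square$

*Example 5.1* Enumerate the rational numbers in $(0,1)$ as $a_1,a_2,\dots$, and put $\psi(a)=\sum_j2^{-j}|a-a_j|$. Let $K^*$ be the cone generated by

$$\{(a,t,1):0\le a\le1,\ \psi(a)\le t\le2\}.$$

The normalized corner vectors $(a_j,\psi(a_j),1)$ form a subset of $N$ without isolated points. So $K$ is not tame.

Let $\Pi(M,K,\Omega,m)$ be the class of all convex problems with $m$ objectives, cone $K$ and data in $\mathcal C^M(\Omega)$. It carries the topology of locally uniform convergence of the data and all their derivatives. We come to the main result.

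**THEOREM 5.2** *For a sequence $M$ as in section 4 and a cone $K$ as in section 1, the following statements are equivalent.*

*(a) For all $m$, $n$ and all nonempty open convex $\Omega\subseteq\mathbb R^n$, the class $\Pi(M,K,\Omega,m)$ has an exact dual scheme.*

*(b) For all $m$ and $n$, the subclass of $\Pi(M,K,\mathbb R^n,m)$ defined by $(A_{CQ})$ has an exact dual scheme.*

*(c) For all $n$, the class $\Pi(M,K,\mathbb R^n,1)$ of scalar problems has an exact dual scheme.*

*(d) $\mathcal C^M$ is quasianalytic and $K$ is tame.*

*If they hold, then $(D_E)$ is an exact dual scheme on all these classes.*

*Proof* "(d) ⇒ (a)". By quasianalyticity, applied on lines, every problem in the class satisfies $(A_U)$. Theorems 3.2 and 3.3 give (S2) and exactness for $(D_E)$.

Let $Z$ be the set of its variables which satisfy (E1). There are finitely many choices of $r$ and of the partition, the conditions on $(u,T)$ are open, and $\mathcal L_r(K)$ is σ-compact. Hence $Z$ is σ-compact. Conditions (E2)–(E4) are finitely many equations and inequalities between continuous functions on the metrizable space $\Pi\times Z$. So (S1) holds.

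"(a) ⇒ (b)" and "(a) ⇒ (c)" follow by restriction.

"(b) ⇒ (d)". Quasianalyticity follows from Theorem 4.2 (a). For tameness, consider the linear problems with $n=k$,

$$f(x)=((q^1)^Tx,\dots,(q^s)^Tx)^T,\qquad g(x)=-x.$$

They satisfy $(A_{CQ})$. Let $N_s$ be the set of $(q^1,\dots,q^s)$ for which $0$ is efficient. By (b) and Lemma 2.1, it is an $F_\sigma$ subset of a Euclidean space, hence σ-compact. We have

$$(q^1,\dots,q^r)\in\mathcal L_r(K)\iff(q^1,\dots,q^s)\in N_s\ \text{ for all }s\le r.$$

Indeed, suppose that the left side holds and that $w\in K$ satisfies $(q^j)^Tw\le0$ for all $j\le s$. Then all these numbers vanish, so $(q^1,\dots,q^s)\in N_s$. If the left side fails, then for some $w\in K$ the first nonzero number $(q^s)^Tw$ is negative, and $w$ dominates $0$ in the $s$-th problem. Thus $\mathcal L_r(K)$ is σ-compact.

"(c) ⇒ (d)". Quasianalyticity follows from Theorem 4.2 (c). By (c) and Lemma 2.1, the set $N_0$ of pairs $(c,B)\in\mathbb R^k\times\mathbb R^{k\times k}$ for which $0$ minimizes $c^Tx$ subject to $Bx\in K$ is σ-compact.

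A tuple $(q^1,\dots,q^r)$ belongs to $\mathcal L_r(K)$ if and only if there are matrices $B_1,\dots,B_r$ with

$$\operatorname{range}B_s=\{q^1,\dots,q^{s-1}\}^\perp\quad\text{and}\quad(B_s^Tq^s,B_s)\in N_0,\qquad s=1,\dots,r.$$

The conditions on the ranges are semialgebraic. So $\mathcal L_r(K)$ is a projection of a σ-compact set. $\square$

*Remark 5.1* The proof of tameness uses only linear problems. For the cone of Example 5.1, there is therefore no exact dual scheme even for scalar conic linear programs. In particular, no exact dual of Ramana's type exists for this cone, whatever finite-dimensional closed cones are allowed in its constraints.

## 6 The relations between an arbitrary dual, $(D_\gamma)$ and $(D_{FL})$

We first show that the σ-compactness of $Z$ cannot be omitted from the impossibility results. Let $X_1\subseteq X_2\subseteq\dots$ be nonempty compact convex sets with union $\Omega$. Following the idea of sequential Lagrange multipliers (cf. Thibault [15]), let $(D_\infty)$ be the problem of maximizing $y$ over all $y\in\mathbb R^m$ and all sequences $(\lambda^j,q^j)\in[1,\infty)^m\times K^*$ with

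$$(\lambda^j)^Ty\le\min_{x\in X_j}\big[(\lambda^j)^Tf(x)+(q^j)^Tg(x)\big]+\frac1j,\qquad j\ge1.\tag{6.1}$$

For a sequence $\gamma$ of positive numbers, let $(D_\gamma)$ be obtained by adding the constraint

$$\sup_j\|(\lambda^j,q^j)\|/\gamma_j<\infty.$$

**PROPOSITION 6.1**

*(a) For every convex problem, the image set of $(D_\infty)$ is the set of all undominated vectors.*

*(b) Each $(D_\gamma)$ is a dual scheme on every class.*

*(c) For every dual scheme on a σ-compact class $\Pi$ there is a sequence $\gamma$ such that $D(\pi)\subseteq D_\gamma(\pi)$ for all $\pi\in\Pi$.*

*Proof* (a) If (6.1) holds, $x\in\mathcal A$ and $f(x)\leqq y$, then $\sum_i(y_i-f_i(x))\le1/j$ for all large $j$. So $f(x)=y$.

Conversely, let $y$ be undominated. By the minimax theorem for continuous convex–concave functions with one compact domain,

$$\sup_{(\lambda,q)}\min_{x\in X_j}\big[\lambda^T(f(x)-y)+q^Tg(x)\big]=\min_{x\in X_j}\sup_{(\lambda,q)}\big[\lambda^T(f(x)-y)+q^Tg(x)\big],$$

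where $(\lambda,q)$ ranges over $[1,\infty)^m\times K^*$. The supremum on the right is $+\infty$ unless $x\in\mathcal A$ and $f(x)\leqq y$, and in that case it is $0$. Hence for each $j$ some multiplier satisfies (6.1) strictly.

(b) By Tychonoff's theorem, the sequences satisfying the additional constraint form a σ-compact set in the product topology. The constraints (6.1) are closed, and weak duality follows from (a).

(c) By Lemma 2.1, $\mathcal G$ is a union of compact sets $\mathcal G_1,\mathcal G_2,\dots$. For fixed $j$ and a fixed multiplier, the pairs $(\pi,y)$ which satisfy (6.1) strictly form an open set. By the proof of (a), these open sets cover $\mathcal G_i$. So finitely many multipliers suffice for $\mathcal G_i$, and their norms are bounded by some $\gamma_{ij}>0$. Take $\gamma_j=\max_{i\le j}\gamma_{ij}$. $\square$

Finally, we extend the equality $\operatorname{vmax}D_1=\operatorname{vmax}D_{FL}$ of [1] to arbitrary schemes containing $(D_1)$, for generic problems of a standard form. Let $2\le m\le n$, and let $\mathcal K^n$ be the Baire space of compact convex subsets of $\mathbb R^n$ with nonempty interior, with the Hausdorff metric. We regard $\mathcal A\in\mathcal K^n$ as the problem with $\Omega=\mathbb R^n$, $K=\mathbb R_+$,

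$$f(x)=(x_1,\dots,x_m)^T,\qquad g(x)=\max_{\|w\|=1}\ \min_{a\in\mathcal A}w^T(x-a).$$

Its feasible set is $\mathcal A$, and it satisfies $(A_{CQ})$. A subset of $\mathcal K^n$ is *residual* if its complement is a countable union of nowhere dense sets.

We use two facts from [1] about these problems. By [1, Theorem 2.1], $y\in D_{FL}$ whenever $\lambda^Ty\le\min_{\mathcal A}\lambda^Tf$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$. By the proof of [1, Theorem 5.3], every element of $D_{FL}$ lies below an element of $D_1$.

**THEOREM 6.2** *For every dual scheme on $\mathcal K^n$ there is a residual set of problems $\mathcal A$ for which the scheme reaches only properly efficient solutions and*

$$D(\mathcal A)\subseteq D_{FL}(\mathcal A).$$

*If such a problem also satisfies $D_1(\mathcal A)\subseteq D(\mathcal A)$, then $\operatorname{vmax}D(\mathcal A)=\operatorname{vmax}D_{FL}(\mathcal A)$.*

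*Proof* Let $\Lambda_0$ be the compact set of all $\lambda\in\mathbb R^m_+$ which have sum $1$ and at least one zero entry. Let $\mathcal W$ be the closed set of pairs $(\mathcal A,x)$ such that $x$ minimizes $\lambda^Tf$ over $\mathcal A$ for some $\lambda\in\Lambda_0$. Write $\mathcal R=\bigcup_j\mathcal R_j$ with $\mathcal R_j$ closed, and put

$$\mathcal T_j=\{\mathcal A:\ (\mathcal A,x)\in\mathcal R_j\cap\mathcal W\text{ for some }x\}.$$

The set $\mathcal T_j$ is closed, since a convergent sequence of bodies is uniformly bounded.

Suppose that $\mathcal T_j$ has an interior point $\mathcal A$. Let $B_p$ be the unit ball of the $p$-norm in $\mathbb R^n$. For some $\delta>0$, all the bodies $\mathcal A+\delta B_p$, $p=2,3,\dots$, belong to $\mathcal T_j$. Take corresponding weights $\lambda^p\in\Lambda_0$ and points $a^p+\delta b^p$ with $a^p\in\mathcal A$ and $b^p\in B_p$. Then $b^p$ minimizes $(\lambda^p)^Tf$ over $B_p$, so $b^p_i=0$ whenever $\lambda^p_i=0$.

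Along a subsequence, the same entry $i\le m$ of $\lambda^p$ vanishes, $a^p\to a\in\mathcal A$ and $b^p\to b\in B_\infty$. Thus $b_i=0$. Since $\mathcal R_j$ is closed, $a+\delta b$ is reached for the problem $\mathcal A+\delta B_\infty$. But it is dominated there by $a+\delta(b-e_i)$, which contradicts (S2). So every $\mathcal T_j$ is nowhere dense.

Let $\mathcal A\notin\bigcup_j\mathcal T_j$. A reached point $x$ is efficient, so by separation it minimizes $\lambda^Tf$ for some $\lambda\in\mathbb R^m_+$ with sum $1$. Since $(\mathcal A,x)\notin\mathcal W$, this weight is positive. Hence $x$ is properly efficient and $f(x)\in D_{FL}$. Every other $y\in D(\mathcal A)$ lies outside $f(\mathcal A)+\mathbb R^m_+$ by (S2). As in the proof of Theorem 3.4, it satisfies (3.4) for a positive weight. So $D\subseteq D_{FL}$.

If also $D_1\subseteq D$, every element of $D_{FL}$ lies below an element of its subset $D$. The two sets then have the same maximal elements. $\square$

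*Remark 6.1* By a theorem of Klee [16], the smooth and strictly convex bodies form a residual subset of $\mathcal K^n$. For such a body, each $\lambda\in\Lambda_0$ has a unique minimizer, which is efficient and not properly efficient. These minimizers form a topological sphere of dimension $m-2$. Every dual scheme on $\mathcal K^n$ therefore misses this whole sphere for a residual set of problems.
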